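# Sharp Rates for the Stochastic Penalty Model with Big Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training problem with very many constraints becomes an ordinary finite-sum problem if one penalizes the mean squared distance to the individual constraint sets. For smooth nonconvex losses, Mishchenko and Richtárik bounded the resulting error by $O(1/\lambda)$, where $\lambda$ is the penalty parameter. They conjectured that, under suitable assumptions, three measures of error decay as $1/\lambda^2$. We settle all three cases. The squared distance to the feasible set has this rate under their own hypotheses. The squared distance to the solution has it with high probability when the constraints are semialgebraic and the loss receives a random linear perturbation. The constant does not depend on the number of constraints, and neither convexity nor a second-order condition is assumed. The rate fails without the perturbation, and also without semialgebraicity. For the loss at the projected point the rate fails on an open set of perturbations, but one gradient step before the projection restores it.

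## 1 Introduction

Fitting a model $x\in\mathbb R^d$ to $n$ data points subject to $m$ requirements leads to the problem
$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal X:=\bigcap_{j=1}^m\mathcal X_j\neq\emptyset. \tag{1}$$
The sets $\mathcal X_j$ are closed. Neither they nor $f$ need be convex.

### 1.1 Constrained optimization

When $m$ is large, projecting onto $\mathcal X$ may be affordable once, but not at every iteration. The stochastic penalty model of Mishchenko and Richtárik [11] uses only projections onto the individual sets. Its parameter $\lambda$ governs both the accuracy of the model and the cost of solving it, so the rate at which the error decays in $\lambda$ determines the cost of the approach.

For $L$-smooth $f$, the main theorem of [11] (Theorem 1 there) bounds the squared infeasibility of a penalized minimizer $x_\lambda^*$, and the suboptimality of its projection, by $O(1/\lambda)$. It bounds the distance to a solution $x^*$ only from below. On the basis of an experiment, the supplement of [11] conjectures that, under suitable assumptions,
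$$\operatorname{dist}^2(x_\lambda^*,\mathcal X),\qquad \|x_\lambda^*-x^*\|^2,\qquad f(\Pi_{\mathcal X}(x_\lambda^*))-f(x^*)$$
are all $O(1/\lambda^2)$ for nonconvex $f$.

### 1.2 Contributions

We prove the first rate with no new assumption, and find the best constants in the two function-value bounds of [11] (Theorem 1). Our main result, Theorem 2, proves the second rate for every smooth loss after a random linear perturbation, uniformly over systems of semialgebraic constraints of any size. It also gives a feasible point with suboptimality $O(1/\lambda^2)$ at the price of one projection. Theorem 3 gives an asymptotic version without linear regularity. Theorem 4 refutes the third rate and shows that neither new hypothesis can be dropped. Theorem 5 covers approximate stationary points.

## 2 The Penalty Approach to Big Constraints

### 2.1 Big constraints

We write $\Pi_{\mathcal X}(x)$ for any nearest point of $\mathcal X$ to $x$, and set
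$$h(x):=\frac1m\sum_{j=1}^m h_j(x),\qquad h_j(x):=\frac12\operatorname{dist}^2(x,\mathcal X_j).$$
The following is the standing assumption of [11].

**Assumption 1 (Linear regularity).** For some $\gamma\in(0,1]$ and all $x$, we have $2h(x)\ge\gamma\operatorname{dist}^2(x,\mathcal X)$.

### 2.2 The reformulation and its output

The penalized problem is
$$Opt_\lambda:=\min_{x\in\mathbb R^d} f(x)+\lambda h(x), \tag{2}$$
and $x_\lambda^*$ denotes any of its minimizers. The outputs studied in [11] are $x_\lambda^*$ and $\Pi_{\mathcal X}(x_\lambda^*)$. We also study $(x_\lambda^*)^+$, where
$$x^+:=\Pi_{\mathcal X}(T(x)),\qquad T(x):=x-\frac1{2L}\nabla f(x).$$

### 2.3 Assumptions on $f$ and on the sets

Throughout, $\nabla f$ is $L$-Lipschitz, $f_0^*:=\inf_{\mathbb R^d}f$ is finite, and (1) has a solution $x^*$. Put $f^*:=f(x^*)$ and $\Delta:=f^*-f_0^*$.

**Assumption 2 (Semialgebraic constraints).** Each $\mathcal X_j$ is described by a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$.

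The coefficients are arbitrary. Linear, quadratic, semidefinite, rank and sparsity constraints all qualify. We do not assume that $f$ is semialgebraic.

A *tilt* is a vector $v\in Q:=[-\sigma,\sigma]^d$, where $\sigma>0$ may be arbitrarily small. The tilted loss is $f_v(x):=f(x)-\langle v,x\rangle$, with minimum $f_v^*$ over $\mathcal X$. When a tilt is present, $x^*$, $x_\lambda^*$, $Opt_\lambda$, $T$ and $x^+$ refer to $f_v$, while $\Delta$ still refers to $f$. Probabilities are taken over $v$ uniform on $Q$.

**Assumption 3 (Bounded solutions).** There are $x^0\in\mathcal X$ and $R>0$ such that $f_v(x)+h(x)>f_v(x^0)$ whenever $v\in Q$ and $\|x\|>R$.

This holds if $f$ grows superlinearly, as L2-regularized nonnegative losses do. It also holds if $\mathcal X$ is bounded and Assumption 1 is satisfied.

### 2.4 Other approaches

For smooth functional constraints, Polyak [14] proved $\|x_\lambda^*-x^*\|=O(1/\lambda)$ under linear independence of the constraint gradients and second-order sufficiency. Izmailov and Solodov [10] weakened the former to the strict Mangasarian–Fromovitz condition. These results are local, their constants depend on the instance, and they need second derivatives and a unique multiplier. Our setting permits nonsmooth sets and any amount of redundancy. Goyens and Grapiglia [8] recently improved the complexity of quadratic penalty methods under a Polyak–Łojasiewicz condition on the constraints. Their guarantees concern KKT residuals.

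Generic perturbations in nonlinear programming go back at least to Spingarn and Rockafellar [17]. Drusvyatskiy, Ioffe and Lewis [6] showed that generic tilts of semialgebraic problems have quadratic growth and active manifolds. Constraint qualifications are obtained in [3, 6] by perturbing the constraints, which we leave unchanged. Schechtman [16] describes limits of gradients in definable families. Such tools do not directly give bounds uniform in $m$, because the semialgebraic complexity of $h$ grows with $m$.

## 3 Exact Solution Theory

### 3.1 $L$-smoothness

We begin with the hypotheses of [11, Theorem 1].

**Theorem 1.** *Let Assumption 1 hold and let $\lambda>0$.*

*(i)* $\displaystyle 0\le f(\Pi_{\mathcal X}(x_\lambda^*))-f^*\le\frac{L\Delta}{\gamma\lambda}.$

*(ii)* $\displaystyle 0\le f^*-Opt_\lambda\le\frac{L\Delta}{L+\gamma\lambda}.$

*(iii) If $\lambda\ge L/\gamma$, then*
$$\operatorname{dist}^2(x_\lambda^*,\mathcal X)\le\frac2\gamma h(x_\lambda^*)\le\frac{8L\Delta}{(L+\gamma\lambda)^2}.$$

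*(iv) If the sets $\mathcal X_j$ are convex, then*
$$\operatorname{dist}^2(x_\lambda^*,\mathcal X)\le\frac2\gamma h(x_\lambda^*)\le\frac{2L\Delta}{\gamma\lambda(L+\gamma\lambda)}.$$

*The upper bounds in (i), (ii) and (iv) are attained for all $L,\lambda>0$ and all rational $\gamma\in(0,1]$.*

*Proof.* See Appendix B. ∎

Parts (i) and (ii) at least halve the bounds of [11] and remove the restriction $\lambda\ge2L/\gamma$. Part (iii) is the first conjectured rate, and matches the order of the lower bounds in [11]. Its proof refines the usual error-bound argument for penalty methods.

### 3.2 Semialgebraic constraints

Our main result bounds the distance to the solution.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. There is a constant $C$, depending only on $d,s,\gamma,L,\Delta,R,\sigma,\delta$, with the following property. For each $\lambda\ge1$, with probability at least $1-\delta$, the solution $x^*$ is unique and every $x_\lambda^*$ satisfies*

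*(i)* $\displaystyle \|x_\lambda^*-x^*\|^2\le\frac C{\lambda^2},$

*(ii)* $\displaystyle 0\le f_v\big((x_\lambda^*)^+\big)-f_v^*\le\frac{3LC}{2\lambda^2}.$

*Proof.* See Appendix C. ∎

Part (i) matches the lower bound $\|\nabla f_v(x^*)\|^2/(L+\lambda)^2$ of [11, Theorem 1(v)] in its order. For $\gamma<1$, the upper bound in [11] is $O(1/\lambda)$ and requires strong convexity.

The constant does not depend on $m$, on $n$, or on the coefficients of the constraints. In particular, it involves no curvature bound or complementarity margin. We do not make it explicit, and the value given by our proof grows rapidly with $d$.

### 3.3 No regularity assumption

For a fixed problem, almost every tilt works for all large $\lambda$ at once, and Assumption 1 can be omitted.

**Theorem 3.** *Let Assumptions 2 and 3 hold. For almost every $v\in Q$, the solution $x^*$ is unique and there are $C,C'$ such that, for all sufficiently large $\lambda$ and every $x_\lambda^*$,*
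$$\|x_\lambda^*-x^*\|\le C\,(f_v^*-Opt_\lambda)\le C'\operatorname{dist}(x_\lambda^*,\mathcal X).$$
*If Assumption 1 also holds, then $\|x_\lambda^*-x^*\|^2$ and $f_v((x_\lambda^*)^+)-f_v^*$ are $O(1/\lambda^2)$.*

*Proof.* See Appendix D. ∎

Since $\operatorname{dist}(x_\lambda^*,\mathcal X)\le\|x_\lambda^*-x^*\|$, the three quantities have the same order, however degenerate the intersection is.

### 3.4 Counterexamples

**Theorem 4.** *Let $f(x)=\frac12\|x\|^2$ and $\theta>0$. Each of the following occurs for some pair of closed convex sets satisfying Assumption 1.*

*(i) The sets are half-planes, and $\lambda\big(f_v(\Pi_{\mathcal X}(x_\lambda^*))-f_v^*\big)$ has a positive limit for every $v$ in a nonempty open cone.*

*(ii) The sets are semialgebraic, and $\lambda^{1+\theta}\|x_\lambda^*-x^*\|^2\to\infty$ for some $v\in Q$.*

*(iii) With Assumption 2 dropped, $\limsup_{\lambda\to\infty}\mathbb P\big(\|x_\lambda^*-x^*\|^2>\lambda^{-1-\theta}\big)\ge\frac1{12}$.*

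*Proof.* See Appendix E. ∎

Thus Theorem 2 needs the gradient step in $x^+$, the random tilt, and a restriction on the sets. Part (ii) also shows that the exponent in the strongly convex bound of [11, Theorem 2(iv)] is optimal in the worst case.

### 3.5 Summary of key results

| Quantity | Upper bound in [11] | New upper bound |
|---|---|---|
| $f^*-Opt_\lambda$ | $2L\Delta/(\gamma\lambda)$ | $L\Delta/(L+\gamma\lambda)$, attained |
| $f(\Pi_{\mathcal X}(x_\lambda^*))-f^*$ | $2L\Delta/(\gamma\lambda)$ | $L\Delta/(\gamma\lambda)$, attained |
| $h(x_\lambda^*)$ and $\operatorname{dist}^2(x_\lambda^*,\mathcal X)$ | $O(1/\lambda)$ | $O(1/\lambda^2)$ |
| $\Vert x_\lambda^*-x^*\Vert^2$ | none | $O(1/\lambda^2)^\dagger$ |
| $f((x_\lambda^*)^+)-f^*$ | not considered | $O(1/\lambda^2)^\dagger$ |

*Table 1. Bounds for smooth nonconvex losses. Entries marked $\dagger$ concern the randomly tilted loss and use Assumptions 2 and 3.*

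### 3.6 Inexact solution theory

On a nonconvex loss, a solver typically returns only a point with small gradient. For convex sets, such points obey the same rate. Let
$$\mathcal S_v:=\{x\in\mathcal X:\langle\nabla f_v(x),q-x\rangle\ge0\text{ for all }q\in\mathcal X\}$$
be the set of stationary points of the constrained problem.

**Theorem 5.** *Let Assumptions 1–3 hold and let the sets $\mathcal X_j$ be convex. For almost every $v\in Q$ and every $D>0$ there is $C$ such that, for all $\lambda\ge1$ and $\|x\|\le D$,*
$$\operatorname{dist}(x,\mathcal S_v)\le C\Big(\frac1\lambda+\|\nabla f_v(x)+\lambda\nabla h(x)\|\Big).$$

*Proof.* See Appendix F. ∎

## 4 Total Complexity

Theorem 2 permits a much smaller penalty parameter. Let $c_\nabla$, $c_\Pi$ and $C_\Pi$ be the costs of evaluating $\nabla f_i$, $\Pi_{\mathcal X_j}$ and $\Pi_{\mathcal X}$.

**Corollary 1.** *Let Assumptions 1–3 hold, with convex sets and $\mu_f$-strongly convex $f$. Given $\varepsilon\le\frac12$, at total cost*
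$$O\big(\varepsilon^{-1/4}\log(1/\varepsilon)\big)\,(nc_\nabla+mc_\Pi)+C_\Pi$$
*one can compute $x$ and $x^+\in\mathcal X$ such that, with probability at least $1-\delta$, both $\|x-x^*\|^2$ and $f_v(x^+)-f_v^*$ are $O(\varepsilon)$. The hidden constants do not depend on $m$ or $n$.*

*Proof.* Take $\lambda=\varepsilon^{-1/2}$. The function $f_v+\lambda h$ is $(L+\lambda)$-smooth and $\mu_f$-strongly convex. Nesterov's accelerated method [13], started at the origin, gives
$$\|x^k-x_\lambda^*\|^2\le\frac{2(L+\lambda)R^2}{\mu_f}\Big(1-\sqrt{\tfrac{\mu_f}{L+\lambda}}\Big)^k.$$
Stop when the right side is at most $\varepsilon$, and apply Theorem 2 and inequality (4) below. ∎

The accelerated method of [11] and the decoupling method of [12] guarantee this squared distance after $O(\varepsilon^{-1/2})$ iterations for general convex sets. Those guarantees need no tilt, whereas ours concerns the tilted problem. For affine constraints, [12] gives a linear rate.

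## References

1. G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. arXiv:2009.02082.
2. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
3. J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semi-algebraic programming. arXiv:1705.08219.
4. A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16, 1965.
5. M. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.
6. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694.
7. C. Fefferman and G. K. Luli. $C^m$ semialgebraic sections over the plane. arXiv:2101.06334.
8. F. Goyens and G. N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134.
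9. D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
10. A. F. Izmailov and M. V. Solodov. Convergence rate estimates for penalty methods revisited. *Comput. Optim. Appl.* 85, 2023.
11. K. Mishchenko and P. Richtárik. A stochastic penalty model for convex and nonconvex optimization with big constraints. arXiv:1810.13387.
12. K. Mishchenko and P. Richtárik. A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions. arXiv:1905.11535.
13. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
14. B. T. Polyak. The rate of convergence of the penalty function method. *USSR Comput. Math. Math. Phys.* 11, 1971.
15. S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.* 17, 1992.
16. S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272.
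17. J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.

# Supplementary Material

## A Basic Facts and Notation

We write $B(y,r)$ for an open ball, $B_r$ for the closed ball about the origin, and $|E|$ for Lebesgue outer measure.

### A.1 Consequences of smoothness

We have $L\|x'-T(x)\|^2-L\|x-T(x)\|^2=L\|x'-x\|^2+\langle\nabla f_v(x),x'-x\rangle$. Smoothness therefore gives, for all $x,x'$,
$$\frac L2\|x'-x\|^2\le L\|x'-T(x)\|^2-L\|x-T(x)\|^2-\big(f_v(x')-f_v(x)\big)\le\frac{3L}2\|x'-x\|^2. \tag{3}$$
The left inequality shows that $x^*$ is the unique projection of $T(x^*)$ onto $\mathcal X$. Now use the left inequality with $x'=x^+$ and the right one with $x'=x^*$. Since $\|x^+-T(x)\|\le\|x^*-T(x)\|$, we obtain the standard projected gradient estimate
$$f_v(x^+)-f_v^*\le\frac{3L}2\|x-x^*\|^2. \tag{4}$$

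Suppose Assumption 3 holds, $v\in Q$ and $\lambda\ge1$. Then the minimizers $x^*$ and $x_\lambda^*$ exist and lie in $B_R$, as does $x^0$. Applying $\|\nabla f\|^2\le2L(f-f_0^*)$ at an untilted solution shows that $f_v$ is Lipschitz on $B_{3R}$ with constant
$$G:=\sqrt{2L\Delta}+4LR+\sigma\sqrt d.$$
Put $R_1:=R+G/(2L)$ and $R_2:=2R_1+2+R$. Then $T(x^*)\in B_{R_1}$, and projections onto $\mathcal X$ of points of $B_{R_1+1}$ lie in $B_{R_2}$.

Let $p=\Pi_{\mathcal X}(x_\lambda^*)\in B_{3R}$ and $r=\|x_\lambda^*-p\|$. From $f_v(x_\lambda^*)\le Opt_\lambda\le f_v^*\le f_v(p)\le f_v(x_\lambda^*)+Gr$ we get
$$0\le f_v^*-Opt_\lambda\le Gr-\lambda h(x_\lambda^*),\qquad f_v(p)-f_v^*\le Gr. \tag{5}$$
Under Assumption 1, it follows that
$$r\le 2G/(\gamma\lambda). \tag{6}$$

### A.2 Random tilts

**Lemma 1.** *Let Assumption 3 hold.*

*(a) For each $\mu>0$, with probability at least $1-d\mu R_2/\sigma$, the solution $x^*$ is unique and*
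$$f_v(q)-f_v^*\ge\frac\mu2\|q-x^*\|^2\qquad\text{for all }q\in\mathcal X\cap B_{R_2}. \tag{7}$$

*(b) For any $E\subseteq\mathbb R^d$, the tilts that have a solution with $T(x^*)\in E$ form a set of outer measure at most $(8L)^d|E|$.*

*Proof.* (a) The argument is in the spirit of Jensen's lemma [5, Lemma A.3]. We may assume $\mu R_2<\sigma$. For $a\in Q':=[-\sigma+\mu R_2,\sigma-\mu R_2]^d$, let $p(a)$ minimize $f_a-\frac\mu2\|\cdot\|^2$ over $\mathcal X\cap B_{R_2}$. Put $v=a+\mu p(a)\in Q$. Expanding the square gives
$$f_v(q)-f_v(p(a))\ge\frac\mu2\|q-p(a)\|^2\qquad\text{on }\mathcal X\cap B_{R_2}.$$
All solutions lie in $B_R$, so $p(a)$ is the unique solution and (7) holds.

Adding the optimality inequalities for $a$ and $a'$ gives $\langle a-a',p(a)-p(a')\rangle\ge0$. Hence the map $a\mapsto v$ does not decrease distances. The set of tilts satisfying (7) is closed and contains the image of $Q'$, so its measure is at least $|Q'|\ge(1-d\mu R_2/\sigma)|Q|$.

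(b) Let $x,x'$ be solutions for the tilts $v,v'$, and let $y,y'$ be the corresponding values of $T$. Then $v=\nabla f(x)+2L(y-x)$, and likewise for $v'$. As above, $\langle v-v',x-x'\rangle\ge0$, which yields $\|x-x'\|\le2\|y-y'\|$. Hence $\|v-v'\|\le8L\|y-y'\|$. The set in question is thus an $8L$-Lipschitz image of a subset of $E$. ∎

### A.3 Semialgebraic sets

A collection of sets, or of graphs of functions, has *bounded complexity* if its members are described by boundedly many polynomials of bounded degree. A semialgebraic set is *thin* if its interior is empty. We use the following standard facts; see [2] for the first two and [1] for the third.

- **(S1)** Sets of bounded complexity are fibres of a single semialgebraic set. First-order definitions and semialgebraic choice therefore preserve bounded complexity, whatever real parameters occur in them.
- **(S2)** On any line, a set of bounded complexity has boundedly many components, and a function of bounded complexity has boundedly many monotone pieces. The boundary of a semialgebraic set is thin, as is the set of points near which a semialgebraic function is not $C^1$. A semialgebraic function of one variable grows at most polynomially at infinity.
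- **(S3)** (Yomdin–Gromov) The part of a thin set of bounded complexity lying in a fixed ball of $\mathbb R^d$ is covered by boundedly many images of $1$-Lipschitz maps $[0,1]^{d-1}\to\mathbb R^d$.

In the next two lemmas, $C$ depends only on $d$, $D$ and the complexity bound.

**Lemma 2.** *Let $\Sigma$ be thin and of bounded complexity. If the balls $B(p_i,r_i)$ are disjoint, with $p_i\in\Sigma\cap B_D$ and $0<r_i\le1$, then $\sum_ir_i^{d-1}\le C$. For $r\le1$, the points of $B_D$ within distance $r$ of $\Sigma$ have measure at most $Cr$.*

*Proof.* Write each $p_i$ as $\chi(t_i)$ for one of the maps $\chi$ in (S3). For fixed $\chi$, the sets $B(t_i,r_i)\cap[0,1]^{d-1}$ map into disjoint balls, so they are disjoint. Summing their volumes proves the first claim. For the second, apply the first to a maximal $2r$-separated subset of $\Sigma\cap B_{D+2}$. ∎

Call $y$ *$K$-regular* for $\varphi:\mathbb R^d\to\mathbb R$ if $\varphi$ is $C^1$ on $B(y,1/K)$ and $\|\nabla\varphi\|\le K|\varphi|$ there. On that ball, Grönwall's inequality gives
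$$e^{-K\|u-y\|}|\varphi(y)|\le|\varphi(u)|\le e^{K\|u-y\|}|\varphi(y)|. \tag{8}$$
The next lemma is a form of a gradient estimate of Parusiński (see [7, Theorem 4]). We prove the uniform version that we need.

**Lemma 3.** *If $\varphi$ has bounded complexity and $K\ge1$, the points of $B_D$ that are not $K$-regular have measure at most $C/K$.*

*Proof.* Consider all positive $C^1$ functions on $[0,1]$ of the form $\psi(t)=|\varphi(a+tb)|$, where $\varphi$ obeys the complexity bound. There is $C_1$ such that none of them satisfies $\psi'\ge C_1\psi$ throughout. Otherwise (S1) would select $\psi_\tau$ with $\psi_\tau'\ge\tau\psi_\tau$, semialgebraically in $\tau>0$, and $\psi_\tau(1)/\psi_\tau(0)\ge e^\tau$ would contradict (S2).

Let $\Sigma$ be the set of points near which $\varphi$ is not $C^1$, and let
$$S_l:=\{u\notin\Sigma:|\partial_l\varphi(u)|>K|\varphi(u)|/\sqrt d\}.$$
A line parallel to the $l$-th axis meets $S_l$ in boundedly many intervals. On each, $\varphi$ is strictly monotone, and we split the interval at its zero if there is one. Rescaling compact subintervals to $[0,1]$ shows that each piece has length at most $C_1\sqrt d/K$. By Fubini's theorem, $|S_l\cap B_D|\le C/K$.

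A point that is not $K$-regular lies in some $S_l$, or within $1/K$ of the thin set $\Sigma\cup\bigcup_l\partial S_l$. Lemma 2 completes the proof. ∎

## B Exact Theory under $L$-smoothness

**Proof of Theorem 1.** The function $\ell:=\sqrt{2(f-f_0^*)/L}$ is $1$-Lipschitz. Indeed, $\|\nabla f\|^2\le2L(f-f_0^*)$ shows that $\sqrt{\ell^2+t}$ has gradient of norm at most one for every $t>0$.

Write $x=x_\lambda^*$, $p=\Pi_{\mathcal X}(x)$, $\rho=\sqrt{2h(x)/\gamma}\ge\|x-p\|$ and $\ell_*=\ell(x^*)$. Then
$$\ell_*\le\ell(p)\le\ell(x)+\rho,\qquad L\ell(x)^2+\gamma\lambda\rho^2=2(Opt_\lambda-f_0^*)\le2\Delta=L\ell_*^2. \tag{9}$$

(i), (ii) By (9) and the Cauchy–Schwarz inequality,
$$\Delta\le f(p)-f_0^*\le\frac L2(\ell(x)+\rho)^2\le\Big(1+\frac L{\gamma\lambda}\Big)(Opt_\lambda-f_0^*)\le\Big(1+\frac L{\gamma\lambda}\Big)\Delta.$$
This chain contains both claims.

(iii) If $\gamma\lambda\ge L$, then (9) gives $\rho\le\ell_*$, and hence $L(\ell_*-\rho)^2+\gamma\lambda\rho^2\le L\ell_*^2$. Thus $\rho\le2L\ell_*/(L+\gamma\lambda)$.

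(iv) For convex $\mathcal X_j$ we have $\langle x-\Pi_{\mathcal X_j}(x),x-p\rangle\ge2h_j(x)$. Averaging and using $\lambda\nabla h(x)=-\nabla f(x)$ gives
$$\gamma\lambda\rho^2\le\|\nabla f(x)\|\rho\le L\ell(x)\rho.$$
Now substitute $\ell(x)\ge\gamma\lambda\rho/L$ into (9).

For sharpness, take $d=1$. Let a fraction $\gamma$ of the sets equal $[1,\infty)$ and the rest equal $\mathbb R$. For $f(x)=Lx^2/2$,
$$x_\lambda^*=\frac{\gamma\lambda}{L+\gamma\lambda},\qquad Opt_\lambda=\frac{L\gamma\lambda}{2(L+\gamma\lambda)},$$
which gives equality in (ii). Next modify $f$ on $(1,\infty)$, preserving $L$-smoothness, so that it rises, descends to this value of $Opt_\lambda$, and then stays constant. The same point still minimizes (2), and now $\Delta=Opt_\lambda$. This gives equality in (i) and (iv). ∎

## C Exact Theory under Semialgebraic Constraints

Assumptions 1 and 2 hold in this appendix, and complexity bounds depend only on $d,s,\gamma$.

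**Lemma 4.** *The set $\mathcal X$ has bounded complexity.*

*Proof.* Since $\operatorname{dist}(x,\mathcal X_j)\le\operatorname{dist}(x,\mathcal X)$, Assumption 1 forces every $x\notin\mathcal X$ to violate at least $\gamma m$ constraints. The sets $\{j:x\notin\mathcal X_j\}$, for $x\in\mathbb R^d$, have VC dimension bounded in terms of $d$ and $s$, because the polynomials of any $k$ constraints realize only polynomially many sign patterns.

The $\varepsilon$-net theorem [9] provides an index set $J$, of size bounded in terms of this dimension and $\gamma$, that meets every such set of size at least $\gamma m$. Hence $\mathcal X=\bigcap_{j\in J}\mathcal X_j$. ∎

Fix a selection $z(u)$ of the projection onto $\mathcal X$ with bounded complexity. Although $h$ need not have bounded complexity, each $h_j$ satisfies an inequality that survives averaging. This gives the following lemma.

**Lemma 5.** *Let $\eta>0$ and $K\ge1$. For all $y\in B_D$ outside a set of measure at most $C/K$,*
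$$|h(z(u)+w)-h(z(y)+w)|\le K\eta^2\|u-y\|\quad\text{whenever }\|u-y\|\le1,\ \|w\|\le\eta. \tag{10}$$
*Here $C$ depends only on $d,s,\gamma,D$.*

*Proof.* Fix $j$, and put $H(u,\omega):=\eta^{-2}h_j(z(u)+\eta\omega)$ for $\|\omega\|\le1$. This function has bounded complexity. Since $z(u)\in\mathcal X_j$, it takes values in $[0,\frac12]$ and is $1$-Lipschitz in $\omega$. For a closed axis-parallel cube $I$, let
$$\Omega_j(I):=\sup_{\|\omega\|\le1}\operatorname{osc}_IH(\cdot,\omega),$$
where $\operatorname{osc}_I$ is the supremum minus the infimum over $I$.

*Step 1: removing the supremum over $\omega$.* We use a selection device familiar from proofs of the Yomdin–Gromov lemma [1]. For each coordinate vector $e_l$, define
$$\Lambda_l(u,\omega):=\limsup_{t\to0}\frac{|H(u+te_l,\omega)-H(u,\omega)|}{|t|}.$$
If $z$ is $C^1$ near $u$, this is bounded in $\omega$. At such $u$, choose $\omega_l(u)$ semialgebraically with $\Lambda_l(u,\omega_l(u))\ge\frac12\sup_\omega\Lambda_l(u,\omega)$. Elsewhere put $\omega_l(u)=0$.

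Let $\mathcal G$ be the list of the $d$ functions $H(u,\omega_l(u))$ and the $d^2$ coordinates of the maps $\omega_l$. They have bounded complexity and take values in $[-1,1]$. Let $\Sigma$ be the thin set of points near which $z$ or a member of $\mathcal G$ is not $C^1$. The Lipschitz property in $\omega$ gives, for $u'=u+te_l$,
$$|H(u',\omega_l(u))-H(u,\omega_l(u))|\le|H(u',\omega_l(u'))-H(u,\omega_l(u))|+\|\omega_l(u')-\omega_l(u)\|.$$
Hence, for $u\notin\Sigma$,
$$\sup_\omega\Lambda_l(u,\omega)\le2\sum_{\Gamma\in\mathcal G}|\partial_l\Gamma(u)|.$$

Suppose $I$ misses $\Sigma$. Then each $H(\cdot,\omega)$ is Lipschitz on $I$. Join two points of $I$ by $d$ axis-parallel segments and integrate the last inequality. Each $\Gamma$ has boundedly many monotone pieces on each segment, so $\Omega_j(I)\le C\sum_\Gamma\operatorname{osc}_I\Gamma$.

If $t$ lies strictly between $\inf_I\Gamma$ and $\sup_I\Gamma$, the connected set $I$ meets the thin set $\partial\{\Gamma>t\}$. Thus, for every cube,
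$$\Omega_j(I)\le\mathbf 1[I\cap\Sigma\ne\emptyset]+C\sum_{\Gamma\in\mathcal G}\int_{-1}^1\mathbf 1[I\cap\partial\{\Gamma>t\}\ne\emptyset]\,dt. \tag{11}$$

*Step 2: averaging.* Let $I_i$ be cubes centred in $B_D$, with half-sides $\tau_i\le1$, whose concentric doubles $2I_i$ are disjoint. For any $p_i\in I_i$ the balls $B(p_i,\tau_i)$ are disjoint. Applying Lemma 2 to each thin set in (11) gives $\sum_i\tau_i^{d-1}\Omega_j(I_i)\le C$. The constant does not depend on $j$ or $\eta$. Therefore $\bar\Omega:=\frac1m\sum_j\Omega_j$ satisfies
$$\sum_i\tau_i^{d-1}\bar\Omega(I_i)\le C. \tag{12}$$

*Step 3: covering.* If (10) fails at $y$ for some $u$ and $w$, then the cube $I$ centred at $y$ with half-side $\tau=\|u-y\|>0$ has $\bar\Omega(I)>K\tau$. By Vitali's covering lemma, countably many of these cubes have disjoint doubles $2I_i$ and are such that the cubes $10I_i$ cover all failing points. By (12), these points have measure at most $20^d\sum_i\tau_i^d\le20^dC/K$. ∎

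**Proof of Theorem 2.** Part (ii) follows from (i) and (4). To prove (i), we write $x_\lambda^*=z(u)+O(1/\lambda)$ with $u$ near $y:=T(x^*)$. We then move $u$ to $y$ in $d$ stages, each of which changes $z(u)$ by $O(1/\lambda)$. Recall that $z(y)=x^*$.

*Step 1: the good event.* The convex function
$$\phi(u):=\max_{q\in\mathcal X}\ \langle u,q\rangle-\tfrac12\|q\|^2$$
has $z(u)$ as a subgradient at $u$. Wherever $z$ is locally $C^1$, it follows that $z=\nabla\phi$, and that $A(u):=Dz(u)$ is symmetric positive semidefinite. Let $\kappa_1(u)\le\dots\le\kappa_d(u)$ be its eigenvalues. Choose semialgebraically an orthogonal matrix $U(u)$ whose columns are corresponding eigenvectors. At other points put $\kappa_k=0$ and $U=I$. All these functions have bounded complexity.

Given $K\ge1$ and $W_1,\dots,W_d>0$, let $E$ be the set of points of $B_{R_1}$ that fail at least one of the following conditions:

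- the point is $K$-regular for every $\kappa_k$ and every entry of $z$ and $U$;
- inequality (10) holds at the point for each $\eta=W_k/\lambda$.

By Lemmas 3 and 5, $|E|\le C_0/K$, where $C_0$ does not depend on $\lambda$ or on the $W_k$. Fix
$$\mu:=\frac{\delta\sigma}{2dR_2},\qquad K:=1+\frac{2C_0}\delta\Big(\frac{4L}\sigma\Big)^d.$$
By Lemma 1, whichever constants $W_k$ we choose below, with probability at least $1-\delta$ both (7) holds and $y\notin E$. We work on this event.

Put $\rho:=1/(2dK)$. For $\|u-y\|\le\rho$, regularity and (8) give
$$\|U(u)-U(y)\|\le\tfrac12,\qquad\tfrac12\kappa_k(y)\le\kappa_k(u)\le2\kappa_k(y),\qquad\kappa_d(y)\le KR_2, \tag{13}$$
where the matrix norm is the operator norm. For $q\in\mathcal X$ define
$$\beta(q):=\tfrac12\|q-y\|^2-\tfrac12\|x^*-y\|^2=\phi(y)-\langle y,q\rangle+\tfrac12\|q\|^2.$$
By (3) and (7), with $c_0:=(1+3L/\mu)/(2L)$,
$$\beta(q)\le c_0\big(f_v(q)-f_v^*\big)\qquad\text{for }q\in\mathcal X\cap B_{R_2}. \tag{14}$$

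Let $x=x_\lambda^*$ and $\rho_1:=3^{-d-1}\rho$. Write $U_k$ for the first $k$ columns of $U$. We construct $u^1,\dots,u^{d+1}$ such that
$$\|u^k-y\|\le3^{k-1}\rho_1,\qquad U_{k-1}(y)^\top(u^k-y)=0,\qquad\|x-z(u^k)\|\le W_k/\lambda. \tag{15}$$
The middle condition is vacuous for $k=1$. For $k=d+1$ it forces $u^{d+1}=y$, so (15) proves (i) with $C=W_{d+1}^2$.

*Step 2: the first point.* We use an argument of Brøndsted–Rockafellar type [4]. Let $p=\Pi_{\mathcal X}(x)$. By (5), (6) and (14), $\beta(p)\le\epsilon:=2c_0G^2/(\gamma\lambda)$. The definition of $\phi$ then gives $\phi(u)-\phi(y)-\langle p,u-y\rangle\ge-\epsilon$ for all $u$. Hence the function
$$u\mapsto\phi(u)-\phi(y)-\langle p,u-y\rangle+2\epsilon\|u-y\|^2/\rho_1^2$$
vanishes at $y$ and is positive on the sphere $\|u-y\|=\rho_1$. It has a local minimizer $u^1$ inside that sphere, where stationarity gives $\|z(u^1)-p\|\le4\epsilon/\rho_1$. Thus (15) holds for $k=1$ with
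$$W_1:=\frac{2G}\gamma+\frac{8c_0G^2}{\gamma\rho_1}.$$

*Step 3: using the optimality of $x$.* Suppose (15) holds for some $k\le d$. Put $a=u^k-y$, $q=z(u^k)$ and $w=x-q$. Compare $x=q+w$ with $x^*+w$ in the penalized problem. By (10),
$$f_v(q+w)-f_v(x^*+w)\le\lambda\big(h(x^*+w)-h(q+w)\big)\le KW_k^2\|a\|/\lambda.$$
By smoothness, Young's inequality and (7), the left side is at least
$$f_v(q)-f_v^*-L\|w\|\|q-x^*\|\ge\tfrac12\big(f_v(q)-f_v^*\big)-L^2\|w\|^2/\mu.$$
Together with (14), this gives
$$\beta(q)\le2c_0W_k^2\Big(\frac{K\|a\|}\lambda+\frac{L^2}{\mu\lambda^2}\Big). \tag{16}$$

Next we bound $\beta(q)$ from below. The last $d-k+1$ coordinates of $U(y)^\top a$ have norm $\|a\|$. By (13), those of $U(u)^\top a$ have norm at least $\|a\|/2$ for $\|u-y\|\le\rho$. So $a^\top A(u)a\ge\kappa_k(y)\|a\|^2/8$ there, and
$$\beta(q)=\phi(y)-\phi(u^k)+\langle\nabla\phi(u^k),a\rangle=\int_0^1t\,a^\top A(y+ta)\,a\,dt\ge\frac{\kappa_k(y)\|a\|^2}{16}.$$
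If $\|a\|\ge1/\lambda$, combine this with (16) and divide by $\|a\|$. Otherwise use $\kappa_k(y)\le KR_2$. In both cases,
$$\kappa_k(y)\|a\|\le V_k/\lambda,\qquad V_k:=32c_0W_k^2(K+L^2/\mu)+KR_2. \tag{17}$$

*Step 4: the next point.* By (13), the matrix $M(u):=U_k(y)^\top U_k(u)$ satisfies $\|M(u)-I\|\le\frac12$, so $\|M(u)^{-1}\|\le2$. Consider
$$\dot u=-U_k(u)M(u)^{-1}U_k(y)^\top a,\qquad u(0)=u^k.$$
The vector field is $C^1$ on $B(y,\rho)$ and has norm at most $2\|a\|$. The solution therefore exists on $[0,1]$ and stays within $3\|a\|\le3^k\rho_1<\rho$ of $y$. Set $u^{k+1}:=u(1)$.

Since $U_k(y)^\top\dot u=-U_k(y)^\top a$, we have $U_k(y)^\top(u^{k+1}-y)=0$. Moreover, $\dot u$ lies in the span of the first $k$ eigenvectors of $A(u)$. By (13) and (17),
$$\|z(u^{k+1})-z(u^k)\|\le\int_0^1\kappa_k(u(t))\|\dot u(t)\|\,dt\le4\kappa_k(y)\|a\|\le4V_k/\lambda.$$
This proves (15) for $k+1$ with $W_{k+1}:=W_k+4V_k$. All the $W_k$ depend only on the parameters listed in the theorem. ∎

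## D Exact Theory without Linear Regularity

Here the sets are fixed and satisfy Assumption 2, and constants may depend on them. Define
$$E_\lambda(u):=\min_x L\|x-u\|^2+\lambda h(x),\qquad E_\infty(u):=L\operatorname{dist}^2(u,\mathcal X),\qquad g_\lambda:=E_\infty-E_\lambda\ge0.$$
Let $P_\lambda(u)$ be any minimizer in the definition of $E_\lambda(u)$.

**Lemma 6.** *There is a null set $Z\subset\mathbb R^d$ with the following property. For each $y\notin Z$ there is $K\ge1$ such that, for all sufficiently large $\lambda$, the function $g_\lambda$ is $C^1$ on $B(y,1/K)$ and*
$$2L\|P_\lambda(u)-\Pi_{\mathcal X}(u)\|=\|\nabla g_\lambda(u)\|\le3Kg_\lambda(y)\qquad\text{for }u\in B(y,1/K). \tag{18}$$

*Proof.* The function $g_\lambda(u)$ is semialgebraic in $(u,\lambda)$. Fix $D$ and $K$. By Lemma 3, the set $N_\lambda$ of points of $B_D$ that are not $K$-regular for $g_\lambda$ has measure at most $C/K$, uniformly in $\lambda$.

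For each $y$, the set $\{\lambda:y\in N_\lambda\}$ is semialgebraic. If it is unbounded, it contains all large integers. By Fatou's lemma, such $y$ have measure at most $C/K$. Let $K\to\infty$ and then $D\to\infty$. We find that almost every $y$ is, for some $K$, $K$-regular for $g_\lambda$ for all large $\lambda$. After discarding a thin set and increasing $K$, the function $E_\infty$ is also $C^1$ on $B(y,1/K)$, and hence so is $E_\lambda$.

The quadratic $L\|P_\lambda(u)-\cdot\|^2+\lambda h(P_\lambda(u))$ touches $E_\lambda$ from above at $u$. So $\nabla E_\lambda(u)=2L(u-P_\lambda(u))$, and likewise $\nabla E_\infty(u)=2L(u-\Pi_{\mathcal X}(u))$. This gives the equality in (18). The inequality follows from (8). ∎

**Proof of Theorem 3.** By Lemma 1, almost every $v$ satisfies (7) for some $\mu>0$ and has $y:=T(x^*)\notin Z$. Fix such a $v$.

By (5), $h(x_\lambda^*)\to0$. Every cluster point of penalized minimizers is thus feasible, and its loss is at most $f_v^*$. Hence $x_\lambda^*\to x^*$, uniformly over the choice of minimizer.

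Put $x=x_\lambda^*$, $r=\|x-x^*\|$, $u=T(x)$ and $t=3Kg_\lambda(y)$. Then $\|u-y\|\le\frac32r$, so (18) applies at $u$ for large $\lambda$. The left inequality of (3) shows that $x$ minimizes $L\|\cdot-u\|^2+\lambda h$. Thus $\|x-x^+\|\le t/(2L)$.

Apply the left inequality of (3) twice more, to the pairs $(x,x^+)$ and $(x^*,P_\lambda(y))$. This gives
$$f_v(x^+)\le Opt_\lambda+g_\lambda(u),\qquad Opt_\lambda\le f_v^*-g_\lambda(y). \tag{19}$$
By (7), (19) and (18),
$$\frac\mu2\|x^+-x^*\|^2\le g_\lambda(u)-g_\lambda(y)\le\frac32tr.$$
Therefore $r\le t/(2L)+\sqrt{3tr/\mu}$, which implies $r\le(1/L+3/\mu)\,t$. By (19), $t\le3K(f_v^*-Opt_\lambda)$. This proves the first inequality of the theorem. The second follows from (5), and the final claim from (6) and (4). ∎

## E Counterexamples

**Proof of Theorem 4(i).** Take $\mathcal X_1=\{x_2\le0\}$ and $\mathcal X_2=\{x_1+x_2\le0\}$ in $\mathbb R^2$. Assumption 1 holds by Hoffman's error bound. Let $0<3v_1<v_2$, so that $x^*=0$.

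Where both constraints are violated, the optimality condition for (2) reads
$$x+\frac\lambda4\begin{pmatrix}1&1\\1&3\end{pmatrix}x=v.$$
Its solution satisfies $\lambda x\to(6v_1-2v_2,\ 2v_2-2v_1)$. For large $\lambda$ it does violate both constraints, so it equals $x_\lambda^*$. Its first coordinate is negative, so its projection onto $\mathcal X$ is $(x_1,0)$. Hence
$$\lambda\big(f_v(\Pi_{\mathcal X}(x_\lambda^*))-f_v^*\big)\to2v_1(v_2-3v_1)>0.\qquad∎$$

**Proof of Theorem 4(ii) and (iii).** Fix a rational $a$ with $1<2a<\min\{2,1+\theta\}$. Let $b(\xi,\zeta)$ vanish for $\zeta\le0$, be $C^2$ for $\zeta>0$, and satisfy there
$$|\partial_\xi^i\partial_\zeta^jb|\le C\zeta^{2a-ia-j}\qquad(i+j\le2). \tag{20}$$
Then $\Phi(\xi,\zeta):=\xi^2/2+|\zeta|^{2a}+c\,b(\xi,\zeta)$ is $C^1$ on $\mathbb R^2$. For $\zeta\ne0$, multiplying its Hessian on both sides by $\operatorname{diag}(1,|\zeta|^{1-a})$ gives $\operatorname{diag}(1,2a(2a-1))+O(c)$. So for small $c>0$, the function $\Phi$ is convex on both half-planes and, being $C^1$, on $\mathbb R^2$. For small $c$ we also have $\Phi\ge\xi^2/2$.

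In $\mathbb R^3$ take
$$\mathcal X_1=\{x_2=0\},\qquad\mathcal X_2=\{x_3\ge\Phi(x_1,x_2)\}.$$
Then $\mathcal X=\{x_2=0,\ x_3\ge x_1^2/2\}$ and $\mathcal X_2\subseteq\{x_3\ge x_1^2/2\}$. So Assumption 1 holds with $\gamma=\frac12$.

Let $v_2>0>v_3$. Put $x=x_\lambda^*$, $q=\Pi_{\mathcal X_2}(x)$ and $r=\|x-x^*\|$. Since $x^*$ is unique, $r\to0$, and $\|q-x^*\|\le r$. We have $\frac\lambda2(x-q)=\nu(\partial_\xi\Phi,\partial_\zeta\Phi,-1)$ for some $\nu\ge0$, with derivatives taken at $(q_1,q_2)$. The optimality conditions are
$$x_1+\nu\,\partial_\xi\Phi=v_1,\qquad(1+\lambda/2)x_2+\nu\,\partial_\zeta\Phi=v_2,\qquad x_3-\nu=v_3.$$
The third gives $\nu=\nu^*+O(r)$ with $\nu^*=x_3^*-v_3>0$. The first tends to $(1+\nu^*)x_1^*=v_1$, and we subtract this limit from it. In the second, $\partial_\zeta\Phi\to0$, so $\lambda x_2\to2v_2$ and $\lambda(x_2-q_2)\to0$. We obtain
$$\partial_\xi b(q_1,q_2)=O(r),\qquad\lambda q_2\to2v_2. \tag{21}$$

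(ii) For $\zeta>0$ take $b=\zeta^{2a}\vartheta(\xi/\zeta^a)$, where $\vartheta(t)=t\max\{1-t^2,0\}^3$. This function is semialgebraic and satisfies (20). Let $v_1=0$, so that $x_1^*=0$.

If $r=o(\lambda^{-a})$ along a sequence, then $q_1/q_2^a\to0$, and $\partial_\xi b(q_1,q_2)\sim(2v_2/\lambda)^a$. This contradicts (21). Hence $\liminf\lambda^ar>0$, which proves (ii).

(iii) Let $t_k=8^{-k}$. Let $\chi$ be smooth, supported in $(\frac12,4)$ and equal to one on $[1,2]$. Take
$$b=\sum_{k\ge1}t_k^{2a}\,\chi(\zeta/t_k)\sin\big(\xi/t_k^a+2\pi\zeta/t_k\big).$$
The terms have disjoint supports, so (20) holds. Put $\lambda_k=\sigma/t_k$, and let $\mathcal A_k$ be the event that
$$v_3<0,\qquad\sigma/2<v_2<\sigma,\qquad\big|\cos(x_1^*/t_k^a+4\pi v_2/\sigma)\big|\ge\tfrac12.$$
Since $x_1^*$ does not depend on $v_2$, we have $\mathbb P(\mathcal A_k)=\frac12\cdot\frac14\cdot\frac23=\frac1{12}$.

Let $\mathcal B_k\subseteq\mathcal A_k$ be the event that also $r^2\le\lambda_k^{-1-\theta}$ at $\lambda=\lambda_k$. Suppose some $v$ lies in infinitely many $\mathcal B_k$. Along those indices, $r=o(t_k^a)$ and $q_2/t_k\to2v_2/\sigma\in(1,2)$. Then $|\partial_\xi b(q_1,q_2)|\ge(\frac12-o(1))\,t_k^a$, contradicting (21). So $\mathbb P(\mathcal B_k)\to0$ by dominated convergence, which proves (iii). ∎

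## F Inexact Solution Theory

**Proof of Theorem 5.** Apply Theorem 1(ii) to the loss $L\|\cdot-u\|^2$ and use strong convexity. This gives
$$L\|P_\lambda(u)-\Pi_{\mathcal X}(u)\|^2\le g_\lambda(u)\le\frac{2L^2\operatorname{dist}^2(u,\mathcal X)}{\gamma\lambda}. \tag{22}$$

Consider Robinson's normal map [15],
$$\mathcal N(y):=\nabla f(\Pi_{\mathcal X}(y))+2L(y-\Pi_{\mathcal X}(y)).$$
It is Lipschitz, and $\mathcal N(y)=v$ implies $\Pi_{\mathcal X}(y)\in\mathcal S_v$. A Lipschitz map of $\mathbb R^d$ to itself is differentiable almost everywhere and sends null sets to null sets. By the area formula, it also sends the points where its derivative is singular to a null set. So for almost every $v$, each solution of $\mathcal N(y)=v$ lies outside the set $Z$ of Lemma 6, and $\mathcal N$ has an invertible derivative there. Fix such a $v\in Q$.

Suppose the claim fails. Then there are $x_k\in B_D$ and $\lambda_k\ge1$ such that, with $\epsilon_k:=\|\nabla f_v(x_k)+\lambda_k\nabla h(x_k)\|$,
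$$\frac{\operatorname{dist}(x_k,\mathcal S_v)}{1/\lambda_k+\epsilon_k}\to\infty. \tag{23}$$
The numerator is bounded because $x^*\in\mathcal S_v$. Hence $\lambda_k\to\infty$ and $\epsilon_k\to0$.

Put $y_k:=x_k+\lambda_k\nabla h(x_k)/(2L)$. By convexity of $h$, we have $x_k=P_{\lambda_k}(y_k)$. The sequence $y_k$ is bounded, so we may assume $y_k\to y$. By the definition of $\mathcal N$,
$$\|\mathcal N(y_k)-v\|\le\epsilon_k+3L\|x_k-\Pi_{\mathcal X}(y_k)\|. \tag{24}$$
The right side tends to zero by (22). Thus $\mathcal N(y)=v$, and so $y\notin Z$.

Now (18) and (22) give $\|x_k-\Pi_{\mathcal X}(y_k)\|=O(1/\lambda_k)$. Since the derivative of $\mathcal N$ at $y$ is invertible, (24) yields $\|y_k-y\|=O(1/\lambda_k+\epsilon_k)$. Therefore
$$\operatorname{dist}(x_k,\mathcal S_v)\le\|x_k-\Pi_{\mathcal X}(y_k)\|+\|y_k-y\|=O(1/\lambda_k+\epsilon_k),$$
which contradicts (23). ∎
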